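\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[compress]{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\A}{\mathsf{A}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Quantised Eclipse Problem at Midpoints:\\ A Short Proof of Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantised random embedding projects a signal with a Gaussian matrix, adds a dither and rounds the result. In 2017, Cambareri, Xu and Jacques gave a number of measurements above which this map keeps two disjoint convex sets apart with high probability. We give a short proof of their theorem. If two distant points share a signature, then around their midpoint the measurements lying close to a quantiser threshold form a matrix that badly distorts lengths. At any fixed point, however, the dither makes this matrix exactly Gaussian. Comparing these two facts proves the theorem, with Gordon's classical inequality for linear maps as the only external tool. The argument gives explicit constants and removes the logarithmic factor for fine quantisers.
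\end{abstract}

\section{Introduction}

Classifying high-dimensional data is often cheaper once the data have been replaced by short, discrete signatures. One way of producing them without any training is the \emph{quantised random embedding}
\begin{equation}
\label{eq:map}
\A(\bs x) \coloneqq \cl Q_\delta(\bs\Phi\bs x+\bs\xi),\qquad \bs x\in\bb R^n.
\end{equation}
Here $\bs\Phi\sim\cl N^{m\times n}(0,1)$, the \emph{dither} $\bs\xi$ is uniform on $[0,\delta]^m$ and independent of $\bs\Phi$, and $\cl Q_\delta(\cdot)\coloneqq\delta\lfloor\cdot/\delta\rfloor$ rounds each entry at \emph{resolution} $\delta>0$.

Two classes can be told apart from their signatures only if no signature belongs to both. Cambareri, Xu and Jacques~\cite[Prop.~2]{CXJ} proved that, for disjoint convex classes, this holds with high probability once $m$ exceeds a bound depending on $\delta$ and on the geometry of the classes. They first show that $\A$ approximately preserves all distances between the classes, and most of their effort goes into handling the discontinuities of $\cl Q_\delta$.

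Our purpose is to prove the same theorem without estimating any distance between signatures. Sec.~\ref{sec:linear} recalls the linear problem and the one result that we import. Sec.~\ref{sec:quantised} states and proves the theorem, through two slightly stronger probability bounds. Sec.~\ref{sec:balls} applies these to two $\ell_2$-balls.

\emph{Notation:}
We write $\bs G\sim\cl N^{k\times n}(0,1)$ for a matrix with independent standard normal entries. The rows of $\bs\Phi$ are $\bs\varphi_i^\top$, $i\in[m]\coloneqq\{1,\dots,m\}$, and $\bs\Phi_I$ retains those indexed by $I\subset[m]$. The Euclidean norm, closed unit ball and unit sphere are $\|\cdot\|$, $\bb B^n$ and $\bb S^{n-1}$. The Chebyshev radius $\rad(\cl C)$ is the radius of the smallest closed ball containing $\cl C$. Logarithms are natural, and $\gtrsim$ hides an absolute constant.

\emph{Relation to Prior Work:}
The linear question is due to Bandeira, Mixon and Recht~\cite{BMR}, who answered it with Gordon's theorem~\cite{Gordon}. The proof in~\cite{CXJ} combines two applications of an $\ell_1$ analogue of that theorem, an entropy estimate for the projected classes, and a uniform embedding lemma for the quantiser. This lemma rests in turn on softened distances and on their continuity and concentration properties~\cite{JacquesWidth,PV}. None of these steps appears below, apart from the linear Gaussian estimate.

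The size of quantisation cells has also been studied directly, \emph{e.g.}, in~\cite{PW,JacquesDecay,OR,CY}. In particular, Jacques~\cite[Thm.~1]{JacquesDecay} used a covering and a variant of Buffon's needle problem to show that, with probability at least $1-\eta$, all cells of $\A$ in $\bb B^n$ have diameter at most $\epsilon\le1$ once $m\gtrsim(1+\frac\delta\epsilon)(n\log\frac{29\sqrt n}{\epsilon}+\log\frac1\eta)$. A linear dependence on the resolution is therefore not new. That bound always requires $m$ of order at least $n\log n$, so it does not imply the theorem of~\cite{CXJ}.

The closest argument we know is that of Lybrand, Ma and Saab~\cite{LMS}, for undithered one-bit measurements on the sphere. The idea of keeping only the hyperplanes that pass near a point, and of bounding a cell through a least singular value, is already theirs. They need a further selection of rows according to signs, hence conditioned Gaussian laws and two coverings. We avoid this by working at the \emph{midpoint} of a colliding pair, where the constraints are two-sided. That dither makes the position within a quantisation bin independent of the input is classical~\cite{Schuchman}. The resulting binomial count of measurements near a threshold appears in Xu and Jacques~\cite[Lemma~6.1]{XJ}, where these measurements are an error term. Finally, our averaging step is an integrated form of the usual volume bound for coverings~\cite{Pisier}.

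\section{Quantised Random Embeddings and\\ the Midpoint of an Eclipse}

\subsection{The Rare Eclipse Problem}
\label{sec:linear}

Throughout, $\cl C_1,\cl C_2\subset\bb R^n$ are non-empty, disjoint, closed convex sets and $\eta\in(0,1)$. We begin with the question without a quantiser.

\begin{problem}[Rare Eclipse Problem~\cite{BMR}]
\label{prob:linear}
How large must $m$ be for $p_0\coloneqq\bb P[\bs\Phi\cl C_1\cap\bs\Phi\cl C_2=\emptyset]$ to reach $1-\eta$?
\end{problem}

The answer is governed by the directions joining the two sets,
\[
\cl S\coloneqq\Big\{\tfrac{\bs x_1-\bs x_2}{\|\bs x_1-\bs x_2\|}:\bs x_1\in\cl C_1,\ \bs x_2\in\cl C_2\Big\}.
\]
For a non-empty $\cl T\subset\bb S^{n-1}$, the \emph{Gaussian mean width} is $w(\cl T)\coloneqq\bb E\sup_{\bs u\in\cl T}|\bs g^\top\bs u|$, with $\bs g$ standard normal in $\bb R^n$. It lies between $\bb E|g_1|$ and $\bb E\|\bs g\|$, so that
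\begin{equation}
\label{eq:width}
\tfrac2\pi\le w(\cl T)^2\le n.
\end{equation}
We set $w_\cap\coloneqq w(\cl S)$. The following standard result shows that $m\gtrsim w_\cap^2+\log\frac1\eta$ suffices in Prob.~\ref{prob:linear}.

\begin{proposition}[Gordon~\cite{Gordon}]
\label{prop:gordon}
Let $\cl T\subset\bb S^{n-1}$ be non-empty and closed, let $\bs G\sim\cl N^{k\times n}(0,1)$, and let $a_k$ be the expected norm of a standard normal vector in $\bb R^k$. For every $s>0$,
\[
\bb P\Big[\max_{\bs u\in\cl T}\big|\|\bs G\bs u\|-a_k\big|\ge w(\cl T)+s\Big]\le2e^{-s^2/2}.
\]
\end{proposition}

This is the usual tail form of~\cite[Cor.~1.2]{Gordon}: the minimum and maximum of $\|\bs G\bs u\|$ over $\cl T$ have expectations within $w(\cl T)$ of $a_k$, and Gaussian concentration applies since both are $1$-Lipschitz in $\bs G$. It involves neither quantiser nor dither.

\subsection{The Quantised Eclipse Problem}
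\label{sec:quantised}

We now replace $\bs\Phi$ by the map~\eqref{eq:map}.

\begin{problem}[Quantised Eclipse Problem~\cite{CXJ}]
\label{prob:quantised}
How large must $m$ be for $p_\delta\coloneqq\bb P[\A(\cl C_1)\cap\A(\cl C_2)=\emptyset]$ to reach $1-\eta$?
\end{problem}

Two more parameters enter, the \emph{separation} and total radius
\[
\sigma\coloneqq\dist(\cl C_1,\cl C_2),\qquad r\coloneqq\rad(\cl C_1)+\rad(\cl C_2).
\]
The condition of~\cite{CXJ}, which is~\eqref{eq:main} below, cannot be met when $r=\infty$. We therefore take both sets to be bounded, hence compact, so that $\sigma>0$ and $\cl S$ is closed. An \emph{eclipse} is a pair $\bs x_1\in\cl C_1$, $\bs x_2\in\cl C_2$ with $\A(\bs x_1)=\A(\bs x_2)$. Its difference and midpoint are
\[
\bs z\coloneqq\bs x_1-\bs x_2,\qquad\bar{\bs x}\coloneqq\tfrac12(\bs x_1+\bs x_2),
\]
and $\|\bs z\|\ge\sigma$.

We use two lemmata, each proved in a few lines in the Appendix. The first only fixes the constants in Prop.~\ref{prop:gordon}. Call a matrix $\bs G$ with $k$ rows \emph{stable on} $\cl T$ if
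\[
\tfrac14\sqrt k<\|\bs G\bs u\|<\tfrac32\sqrt k\qquad\text{for all }\bs u\in\cl T.
\]
In particular, a matrix with no rows is not stable.

\begin{lemma}
\label{lem:stable}
Let $k\ge0$ and let $\cl T\subset\bb S^{n-1}$ be non-empty and closed. Then $\bs G\sim\cl N^{k\times n}(0,1)$ fails to be stable on $\cl T$ with probability at most $2\exp\big(\tfrac12w(\cl T)^2-\tfrac k{16}\big)$.
\end{lemma}

The second is deterministic, and is all we need to know about $\cl Q_\delta$. For $\bs v\in\bb R^n$, let
\[
d_i(\bs v)\coloneqq\dist(\bs\varphi_i^\top\bs v+\xi_i,\ \delta\bb Z)\in[0,\tfrac\delta2]
\]
be the distance from its $i$th measurement to the nearest threshold.

\begin{lemma}
\label{lem:midpoint}
For every eclipse, every $\bs v\in\bb R^n$ and every $i\in[m]$,
\[
\tfrac12|\bs\varphi_i^\top\bs z|\le d_i(\bs v)+|\bs\varphi_i^\top(\bar{\bs x}-\bs v)|.
\]
\end{lemma}

We can now state the theorem of Cambareri, Xu and Jacques, with a (non-optimised) value for its absolute constant.

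\begin{proposition}[Prop.~2 in~\cite{CXJ}]
\label{prop:main}
We have $p_\delta\ge1-\eta$ whenever
\begin{equation}
\label{eq:main}
m\ge800\big(w_\cap^2+n\tfrac{\delta^2}{\sigma^2}\big)\big(1+\log(1+\tfrac{rm}{\delta n})+w_\cap^{-2}\log\tfrac1\eta\big).
\end{equation}
\end{proposition}

\begin{proof}
We show that, for every $m$,
\begin{align}
1-p_\delta&\le2\exp\big(\tfrac{w_\cap^2}2-\tfrac m{16}\big)&&\text{if }\delta\le\tfrac\sigma4,\label{eq:fine}\\
1-p_\delta&\le2\big(1+\tfrac{12r}\sigma\big)^n\exp\big(\tfrac n2-\tfrac{m\sigma}{136\,\delta}\big)&&\text{if }\delta>\tfrac\sigma4,\label{eq:coarse}
\end{align}
and then insert~\eqref{eq:main}.

Let $\delta\le\sigma/4$. For an eclipse, Lemma~\ref{lem:midpoint} with $\bs v=\bar{\bs x}$ gives $|\bs\varphi_i^\top\bs z|\le\delta$ for all $i$. Hence $\|\bs\Phi\bs z\|\le\delta\sqrt m\le\frac14\sqrt m\,\|\bs z\|$, so $\bs\Phi$ is not stable on $\cl S$. Lemma~\ref{lem:stable} gives~\eqref{eq:fine}.

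Now let $\delta>\sigma/4$. For $\bs v\in\bb R^n$, put
\[
I(\bs v)\coloneqq\{i\in[m]:d_i(\bs v)\le\tfrac\sigma{16}\},
\]
and call $\bs v$ \emph{bad} if $\bs\Phi_{I(\bs v)}$ is not stable on $\bb S^{n-1}$.

\emph{(a) A fixed point is rarely bad.}
Fix $\bs v$. Given $\bs\Phi$, the numbers $\bs\varphi_i^\top\bs v+\xi_i$ are independent and uniform modulo $\delta$. Thus $I(\bs v)$ contains each index independently with probability $q\coloneqq\frac\sigma{8\delta}<\frac12$, whatever the value of $\bs\Phi$. It follows that $I(\bs v)$ is independent of $\bs\Phi$ and that, given $I(\bs v)$, the matrix $\bs\Phi_{I(\bs v)}$ is standard Gaussian. By Lemma~\ref{lem:stable}, \eqref{eq:width} and $e^{-1/16}\le\frac{16}{17}$,
\begin{align}
\bb P[\bs v\text{ is bad}]&\le2e^{n/2}\,\bb E\,e^{-|I(\bs v)|/16}\le2e^{n/2}\big(1-\tfrac q{17}\big)^m\nonumber\\
&\le2\exp\big(\tfrac n2-\tfrac{m\sigma}{136\,\delta}\big).\label{eq:bad}
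\end{align}

\emph{(b) An eclipse makes a whole ball bad.}
Consider an eclipse and a point $\bs v$ with $\|\bar{\bs x}-\bs v\|\le\sigma/24$. Write $I=I(\bs v)$ and $k=|I|$. If $\bs v$ were not bad, taking $\ell_2$-norms over $i\in I$ in Lemma~\ref{lem:midpoint} would give
\begin{align*}
\tfrac\sigma8\sqrt k<\tfrac12\|\bs\Phi_I\bs z\|&\le\tfrac\sigma{16}\sqrt k+\|\bs\Phi_I(\bar{\bs x}-\bs v)\|\\
&\le\tfrac\sigma{16}\sqrt k+\tfrac32\sqrt k\cdot\tfrac\sigma{24}=\tfrac\sigma8\sqrt k,
\end{align*}
a contradiction.

\emph{(c) Averaging.}
All midpoints lie in $\frac12(\cl C_1+\cl C_2)$, hence in a fixed ball of radius $\frac r2$. Draw $\bs v$ uniformly from the concentric ball of radius $\frac r2+\frac\sigma{24}$, independently of $(\bs\Phi,\bs\xi)$. If an eclipse exists, then by (b) the bad points fill at least a fraction $(1+\frac{12r}\sigma)^{-n}$ of this ball. By Fubini's theorem,
\[
(1-p_\delta)\big(1+\tfrac{12r}\sigma\big)^{-n}\le\bb P[\bs v\text{ is bad}],
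\]
and~\eqref{eq:bad} also holds for this random $\bs v$. This proves~\eqref{eq:coarse}.

Finally, assume~\eqref{eq:main}. If $\delta\le\sigma/4$, keep only $w_\cap^2$ in its first bracket. Since $w_\cap^2\ge\frac2\pi$,
\[
\tfrac m{16}\ge50\big(w_\cap^2+\log\tfrac1\eta\big)\ge\tfrac{w_\cap^2}2+\log\tfrac2\eta,
\]
so the bound in~\eqref{eq:fine} is at most $\eta$. If $\delta>\sigma/4$, keep only $n\frac{\delta^2}{\sigma^2}\ge\frac{n\delta}{4\sigma}$. Since $w_\cap^2\le n$,
\[
m\ge200\,\tfrac\delta\sigma\big(n+n\log(1+\tfrac{rm}{\delta n})+\log\tfrac1\eta\big).
\]
In particular $\frac{rm}{\delta n}\ge\frac{12r}\sigma$. As $\frac{200}{136}n\ge\frac n2+\log2$, we obtain
\[
\tfrac{m\sigma}{136\,\delta}\ge\tfrac n2+n\log\big(1+\tfrac{12r}\sigma\big)+\log\tfrac2\eta,
\]
so the bound in~\eqref{eq:coarse} is at most $\eta$.
\end{proof}

The proof never uses convexity, and it gives more than~\eqref{eq:main}. By~\eqref{eq:fine} and~\eqref{eq:coarse}, $p_\delta\ge1-\eta$ as soon as
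\begin{equation}
\label{eq:better}
m\gtrsim\begin{cases}
w_\cap^2+\log\frac1\eta&\text{if }\delta\le\frac\sigma4,\\[2pt]
\frac\delta\sigma\big(n\log(2+\frac r\sigma)+\log\frac1\eta\big)&\text{if }\delta>\frac\sigma4.
\end{cases}
\end{equation}
The first line is the requirement of the linear problem. It confirms the suggestion in~\cite{CXJ} that the logarithm in~\eqref{eq:main}, which diverges as $\delta\to0$, is an artefact. The inequality $\|\bs\Phi\bs z\|_\infty\le\delta$ behind it is noted in~\cite{CXJ}, where it serves for numerical tests.

In the second line, the term $\frac\delta\sigma\log\frac1\eta$ has the right order for all $\delta\ge2\sigma$. Indeed, take $\bs x_1\in\cl C_1$ and $\bs x_2\in\cl C_2$ at distance $\sigma$. The measurements separate them independently, each with probability at most $\bb E|\bs\varphi_i^\top(\bs x_1-\bs x_2)|/\delta\le\sigma/\delta$. Hence $1-p_\delta\ge(1-\frac\sigma\delta)^m\ge e^{-2m\sigma/\delta}$, and $m\ge\frac\delta{2\sigma}\log\frac1\eta$ is necessary.

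\subsection{The Case of Two $\ell_2$-Balls}
\label{sec:balls}

Consider the example studied in~\cite{CXJ}, where $\cl C_i=\bs c_i+r_i\bb B^n$ and $\sigma\ge r$. With $\bs c\coloneqq\bs c_1-\bs c_2$, we have $\|\bs c\|=\sigma+r$. The component of any $\bs u\in\cl S$ orthogonal to $\bs c$ has norm at most $r/\|\bs c\|$, so $w_\cap\le1+\frac r\sigma\sqrt n$. By~\eqref{eq:better}, $m\gtrsim n\frac{r^2}{\sigma^2}+\log\frac2\eta$ suffices at every resolution $\delta\le\sigma/4$. For coarser quantisers, $m\gtrsim\frac\delta\sigma(n+\log\frac1\eta)$ suffices, whereas~\eqref{eq:main} grows at least quadratically in $\delta/\sigma$.

\section{Conclusion}

The separability theorem of~\cite{CXJ} follows from the linear Gaussian estimate alone. For a fine quantiser it is applied to all the rows of $\bs\Phi$; for a coarse one, to the rows with a threshold near a given point. In the coarse regime our bound, like that of~\cite{CXJ}, involves the ambient dimension $n$. We have not tried to replace it by the intrinsic complexity of the classes.

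\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $w=w(\cl T)$ and $s=\frac12\sqrt k-w$. If $s\le0$, which includes $k=0$, the claimed bound exceeds $1$. Let $s>0$. For $\bs g$ standard normal in $\bb R^k$, the Cauchy--Schwarz inequality gives
\[
\tfrac34\sqrt k\le\sqrt{2k/\pi}=\bb E\|\bs g\|_1/\sqrt k\le a_k\le\sqrt k.
\]
If $\bs G$ is not stable on $\cl T$, then some $\bs u\in\cl T$ therefore has $\big|\|\bs G\bs u\|-a_k\big|\ge\frac12\sqrt k=w+s$. By Prop.~\ref{prop:gordon}, this has probability at most $2e^{-s^2/2}$. Lastly, $\frac k4=(w+s)^2\le2w^2+2s^2$, \emph{i.e.}, $-\frac{s^2}2\le\frac{w^2}2-\frac k{16}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:midpoint}]
The numbers $\bs\varphi_i^\top\bs x_1+\xi_i$ and $\bs\varphi_i^\top\bs x_2+\xi_i$ lie in the same bin, so no point of $\delta\bb Z$ is strictly between them. Their average $\bs\varphi_i^\top\bar{\bs x}+\xi_i$ is thus at distance at least $\frac12|\bs\varphi_i^\top\bs z|$ from $\delta\bb Z$. Since $\dist(\cdot,\delta\bb Z)$ is $1$-Lipschitz,
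\[
\tfrac12|\bs\varphi_i^\top\bs z|\le d_i(\bar{\bs x})\le d_i(\bs v)+|\bs\varphi_i^\top(\bar{\bs x}-\bs v)|.\qedhere
\]
\end{proof}

\end{document}
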